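\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist[enumerate]{label={\rm(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\tnorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
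\newcommand{\osc}{\operatorname{osc}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries A sharp spectral gap threshold for global optimality in DC sparse and low-rank matrix estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how large a spectral gap is needed to solve, to global optimality, the difference-of-convex model of Dao, Pham, and Tung for estimating a sparse and low-rank matrix. The model combines a least squares fit to an $m\times m$ matrix $A$, an $\ell_1$-penalty of weight $\rho_1$, and the squared distance to the matrices of rank at most $k$. If $\sigma_k(A)-\sigma_{k+1}(A)>\sqrt{2}\rho_1m$, then the global minimizer is unique, and the doubly relaxed forward-Douglas--Rachford splitting, started at $A$ with suitable parameters, converges to it linearly. The proof uses an explicit nonconvex trapping region and applies to every convex Lipschitz regularizer. The constant is sharp: for every $c<\sqrt{2}$, every rank, and all fixed positive rational penalty weights, computing the optimal value is NP-hard on the matrices with $\sigma_k(A)-\sigma_{k+1}(A)\geq c\rho_1m$.
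\end{abstract}

{\small
\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 65K05, 65F55, 68Q17.
}

\section{Introduction}

We are concerned with the matrix optimization problem
\begin{align}\label{eq:P}
\min_{X\in\mathbb{R}^{m\times m}} F(X):=\frac12\|X-A\|^2+\rho_1\|X\|_1+\rho_2\left(\|X\|^2-\tnorm{X}_{k,2}^2\right), \tag{P}
\end{align}
where $A$ is a data matrix, $1\leq k<m$, and $\rho_1,\rho_2\in(0,+\infty)$. Here $\|\cdot\|$ is the Frobenius norm, $\|X\|_1=\sum_{i,j}|X_{ij}|$, and $\tnorm{X}_{k,2}^2=\sum_{i\leq k}\sigma_i(X)^2$, with the singular values in nonincreasing order. The second term of $F$ promotes sparsity. The third is a difference-of-convex (DC) function, equal to $\rho_2$ times the squared distance from $X$ to the matrices of rank at most $k$. Dao, Pham, and Tung \cite[Example~1.2]{DPT} introduced \eqref{eq:P} as an alternative to the convex model of \cite{RSV}. They applied to it their \emph{doubly relaxed forward-Douglas--Rachford splitting} (DRFDR), started at $A$.

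If $\rho_1=0$, then the problem is still nonconvex, but one singular value decomposition solves it. This suggests a question. \emph{How strong can the $\ell_1$-term be before tractability is lost, and does the DRFDR find a global minimizer up to that point?} We measure the $\ell_1$-term by its Lipschitz constant $\rho_1m$ and compare it with the spectral gap
\begin{align*}
\gap_k(A):=\sigma_k(A)-\sigma_{k+1}(A).
\end{align*}

The convergence theory of the DRFDR and of related methods \cite{ALT,AN,DPT} guarantees stationarity only. Global optimality for low-rank problems has been obtained by other means. One of them is to replace the quadratic and rank terms by their convex envelope \cite{ACO,GRG}. In \cite{GRG}, this relaxation is shown to be exact when the $k$th and $(k+1)$th singular values of a matrix built from a dual solution are distinct. Our optimality certificate is the counterpart of that criterion for \eqref{eq:P}. The criterion does not tell where a method working on the nonconvex objective will end up, nor whether another algorithm can succeed when the relaxation fails. A related relaxation with an $\ell_1$-term recovers planted nonnegative blocks under random noise \cite{DV}. Local methods have been analyzed under restricted strong convexity and smoothness of the loss; see, e.g., \cite{BH,MZ}.

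On the negative side, rank-one approximation is NP-hard when the error is measured in the entrywise $\ell_1$-norm \cite{GV} or $\ell_\infty$-norm \cite{GS}. These results involve no promise on the spectrum. We are not aware of an earlier hardness result for regularized low-rank approximation that meets a sufficient condition on the spectral gap.

In this work, we show that the threshold is exactly $\gap_k(A)=\sqrt2\rho_1m$.
\begin{enumerate}
\item If $\gap_k(A)>\sqrt2\rho_1m$, then \eqref{eq:P} has a unique global minimizer, and the DRFDR started at $A$ converges to it linearly for the parameters specified in Theorem~\ref{t:global}. No condition is placed on $\rho_2$, on $k$, or on the size of the singular values, so the relative gap may be arbitrarily small.
\item If $\gap_k(A)\geq\sqrt2\rho_1m$, then the optimal value can be computed to any accuracy in polynomial time (Corollary~\ref{c:poly}).
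\item For each $c<\sqrt2$, each $k$, and all positive rational $\rho_1,\rho_2$, computing the optimal value within an additive error of $1$ is NP-hard under the promise $\gap_k(A)\geq c\rho_1m$ (Theorem~\ref{t:hard}).
\end{enumerate}
The main tool for (i) is a region that contains $A$, traps the iterates, and avoids all matrices with $\sigma_k=\sigma_{k+1}$. For (iii), we show that a perturbation of $A$ with negligible operator norm can make the $\ell_1$-term act like a penalty for leaving prescribed intervals.

The next example illustrates the gap condition on data of the type used in \cite[Section~4.4]{DPT}.

\begin{example}[Noisy block-diagonal matrices]
Let $A=M+E$, where $M$ has $k$ diagonal blocks $vv^\top$, each of size at least $am$ for a fixed $a>0$. Suppose that the entries of the vectors $v$ are independent and uniform on $[-1,1]$, and that those of $E$ are independent, centered, and uniformly sub-Gaussian. With probability tending to one as $m\to+\infty$, we have $\sigma_k(M)\geq(a/3-o(1))m$ and $\|E\|_{\op}=O(\sqrt m)$. The gap condition therefore holds for every fixed $\rho_1<a/(3\sqrt2)$. The particular experiment in \cite{DPT} has $a=1/11$ and $\rho_1=0.1$, which lies outside this range.
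\end{example}

Section~\ref{sec:prelim} collects facts on truncated singular value decompositions. Section~\ref{sec:algorithm} analyzes the DRFDR above the threshold, and Section~\ref{sec:hard} proves NP-hardness below it. Closing remarks follow in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

Matrices carry the trace inner product $\langle\cdot,\cdot\rangle$, the operator norm is $\|\cdot\|_{\op}$, and $x_+:=\max\{x,0\}$. Let $\cC_k$ be the set of matrices of rank at most $k$, let $d_k(X):=\dist(X,\cC_k)$, and let $P_k(X)$ be the set of points of $\cC_k$ nearest to $X$. By the Eckart--Young theorem, $d_k(X)^2=\sum_{i>k}\sigma_i(X)^2$, and $P_k(X)$ consists of the truncated singular value decompositions of $X$. When $\gap_k(X)>0$, this set is a singleton, which we identify with its element. The function
\begin{align*}
\tnorm{X}_{k,2}^2=\max_{L\in\cC_k}\left(2\langle X,L\rangle-\|L\|^2\right)
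\end{align*}
is convex with subdifferential $2\conv P_k(X)$. We also need Mirsky's inequality \cite{Mirsky}
\begin{align}\label{eq:Mirsky}
\sum_{i=1}^m(\sigma_i(X)-\sigma_i(A))^2\leq\|X-A\|^2.
\end{align}

In this section and the next, we allow any convex function $g\colon\mathbb{R}^{m\times m}\to\mathbb{R}$ that is Lipschitz continuous with constant $\omega$, and we write
\begin{align*}
F(X)=\frac12\|X-A\|^2+g(X)+\rho_2d_k(X)^2.
\end{align*}
This function is continuous and coercive. Problem \eqref{eq:P} is the case $g=\rho_1\|\cdot\|_1$ and $\omega=\rho_1m$. Set $\eps:=1/(1+2\rho_2)\in(0,1)$. Completing the square gives, for all matrices $X$, $B$, $L$,
\begin{align}\label{eq:square}
\frac12\|X-B\|^2+\rho_2\|X-L\|^2=\frac{1-\eps}{2}\|B-L\|^2+\frac{1}{2\eps}\|X-\eps B-(1-\eps)L\|^2.
\end{align}

We begin with a standard curvature estimate for $\cC_k$; compare \cite{BH}.

\begin{proposition}\label{p:proj}
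Suppose that $\gap_k(B)>0$, and set $r:=\sigma_{k+1}(B)/\sigma_k(B)$ and $L_B:=P_k(B)$. Then the following statements are true:
\begin{enumerate}
\item\label{p:proj_growth} For all $L\in\cC_k$, $\|B-L\|^2\geq d_k(B)^2+(1-r)\|L-L_B\|^2$.
\item\label{p:proj_Lip} For all $Y$ and all $L\in P_k(Y)$, $\|L-L_B\|\leq\frac{2}{1-r}\|Y-B\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:proj_growth}: The case $r=0$ is trivial. Otherwise, let $N:=B-L_B$. Since $L_B\in P_k(L_B+N/r)$, we have $\|N/r\|\leq\|N/r-(L-L_B)\|$, that is, $2\langle N,L-L_B\rangle\leq r\|L-L_B\|^2$. It remains to expand $\|B-L\|^2=\|N-(L-L_B)\|^2$.

\ref{p:proj_Lip}: Adding $\|Y-L_B\|^2\geq\|Y-L\|^2$ to \ref{p:proj_growth} gives $2\langle Y-B,L-L_B\rangle\geq(1-r)\|L-L_B\|^2$.
\end{proof}

For $Y$ with $\gap_k(Y)>0$, define
\begin{align*}
B(Y)&:=P_k(Y)+\frac1\eps(Y-P_k(Y)),\\
M_Y(X)&:=F(Y)+g(X)-g(Y)+\langle B(Y)-A,X-Y\rangle.
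\end{align*}
Thus $M_Y$ is the convex function obtained by linearizing $F-g$ at $Y$. We call $Y$ \emph{well separated} if $\sigma_{k+1}(Y)<\eps\sigma_k(Y)$. The next result is our version of the certificate in \cite{GRG}.

\begin{proposition}\label{p:cert}
Suppose that $\gap_k(Y)>0$. Then the following statements are true:
\begin{enumerate}
\item\label{p:cert_segment} If $\gap_k$ is positive on the segment $[Y,B(Y)]$, then $Y$ is well separated.
\item\label{p:cert_model} If $Y$ is well separated and $r:=\sigma_{k+1}(Y)/(\eps\sigma_k(Y))$, then, for all $X$,
\begin{align*}
F(X)\geq M_Y(X)+\frac{1-r}{2}\|X-Y\|^2.
\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:cert_segment}: The segment consists of the matrices obtained from $Y$ by multiplying its last $m-k$ singular values by a factor in $[1,1/\eps]$. If $Y$ is not well separated, then the factor $\sigma_k(Y)/\sigma_{k+1}(Y)$ lies in this interval and produces a matrix with zero gap.

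\ref{p:cert_model}: Let $B:=B(Y)$. Then $\sigma_{k+1}(B)/\sigma_k(B)=r$, $L_B:=P_k(B)=P_k(Y)$, and $Y=\eps B+(1-\eps)L_B$. Take $L\in P_k(X)$ and set $E:=X-\eps B-(1-\eps)L$. As $X-Y=\eps(E/\eps)+(1-\eps)(L-L_B)$, convexity gives
\begin{align*}
\|X-Y\|^2\leq\frac1\eps\|E\|^2+(1-\eps)\|L-L_B\|^2.
\end{align*}
Together with \eqref{eq:square} and Proposition~\ref{p:proj}\ref{p:proj_growth}, this yields
\begin{align}\label{eq:growth}
\frac12\|X-B\|^2+\rho_2d_k(X)^2\geq\frac{1-\eps}{2}d_k(B)^2+\frac{1-r}{2}\|X-Y\|^2,
\end{align}
with equality at $X=Y$. The left-hand side differs from $F(X)-g(X)-\langle B-A,X\rangle$ by a constant, which proves the claim.
\end{proof}

\section{Global optimality of the splitting algorithm}
\label{sec:algorithm}

As in \cite[Section~4.4]{DPT}, we take proximal steps on $\frac12\|\cdot-A\|^2$ and on $g$, a gradient step on $\rho_2\|\cdot\|^2$, and a subgradient of $\rho_2\tnorm{\cdot}_{k,2}^2$. With $\prox_{\gamma g}(Z)$ denoting the minimizer of $g+\frac{1}{2\gamma}\|\cdot-Z\|^2$, Algorithm~1 of \cite{DPT} takes the following form.

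\begin{algorithm}[DRFDR started at $A$]\label{algo}
Choose $\gamma>0$, $\theta\in(0,1]$, and $\eta>0$, and set $Y_0=Z_0=A$. For $n=0,1,\dots$, pick $L_n\in\conv P_k(Y_n)$ and compute
\begin{align*}
\left\{
\begin{aligned}
X_{n+1}&=(Z_n+\gamma A)/(1+\gamma),\\
Y_{n+1}&=\prox_{\theta\gamma g}\big((\theta+1)X_{n+1}-\theta Z_n-2\theta\gamma\rho_2(X_{n+1}-L_n)\big),\\
Z_{n+1}&=Z_n+\eta(Y_{n+1}-X_{n+1}).
\end{aligned}
\right.
\end{align*}
\end{algorithm}

\begin{remark}[The iterates as averages]
Put
\begin{align*}
s:=\theta\gamma(1+2\rho_2)\quad\text{and}\quad\tau:=\frac{\eta}{1+\gamma}.
\end{align*}
We have $X_1=A$ and $Z_n=X_{n+1}+\gamma(X_{n+1}-A)$. By the optimality condition of the $Y$-update, for each $n\geq1$ there is $W_n\in\partial g(Y_n)$ such that
\begin{align}\label{eq:averages}
Y_n=(1-s)X_n+sC_n\quad\text{and}\quad X_{n+1}=(1-\tau s)X_n+\tau sC_n,
\end{align}
where $C_n:=\eps B_n+(1-\eps)L_{n-1}$ and $B_n:=A-W_n$. Note that $\|B_n-A\|\leq\omega$ and
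\begin{align}\label{eq:lag}
Y_n-X_{n+1}=(1-\tau)(Y_n-X_n)=s(1-\tau)(C_n-X_n).
\end{align}
When $\tau=1$, the method reduces to the generalized proximal point algorithm of \cite{AN} with stepsize $\theta\gamma$.
\end{remark}

\begin{assumption}[Standing assumptions]\label{a:standing}
The data satisfy $\Gamma:=\gap_k(A)>\sqrt2\omega$, and the parameters satisfy $s\leq1$, $\tau<2$, and $\tau s\leq1$.
\end{assumption}

The assumption is in force through Theorem~\ref{t:global}. We now construct the trapping region. Set
\begin{align*}
\bar\omega:=\frac12\Big(\omega+\frac{\Gamma}{\sqrt2}\Big),\quad
\mu:=\frac{\sigma_k(A)+\sigma_{k+1}(A)}{2},\quad
R:=\Big(\mu^2+\sum_{i\geq k+2}\sigma_i(A)^2\Big)^{1/2},
\end{align*}
so that $\omega<\bar\omega<\Gamma/\sqrt2$, and define, for $L\in\cC_k$,
\begin{align*}
\cU&:=\left\{X:\ \|X-A\|^2\leq\bar\omega^2+(R-d_k(X))_+^2\right\},\\
\cU_L&:=\left\{X:\ \|X-A\|^2\leq\bar\omega^2+(R-\|X-L\|)_+^2\right\}.
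\end{align*}

\begin{lemma}[Trapping region]\label{l:U}
The following statements are true:
\begin{enumerate}
\item\label{l:U_convex} Each $\cU_L$ is a convex subset of $\cU$ and contains every $B$ with $\|B-A\|\leq\bar\omega$.
\item\label{l:U_gap} The set $\cU$ is compact with diameter at most $2\|A\|$, and $\gap_k$ is positive on it.
\item\label{l:U_proj} If $X\in\cU$ and $L=P_k(X)$, then both $X$ and $L$ belong to $\cU_L$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:U_convex}: Only convexity needs an argument. The function $\psi(x):=x^2-(R-x)_+^2$ has derivative $2\max\{x,R\}$, so it is convex and nondecreasing. Hence
\begin{align*}
\|X-A\|^2-(R-\|X-L\|)_+^2=\left(\|X-A\|^2-\|X-L\|^2\right)+\psi(\|X-L\|)
\end{align*}
is the sum of an affine function and a convex function of $X$.

\ref{l:U_gap}: The set is closed, and the diameter bound follows from $\bar\omega^2+R^2\leq\Gamma^2/2+R^2\leq\|A\|^2$. Let $X$ have singular values $x_1\geq\dots\geq x_m$ with $x_k=x_{k+1}$. By \eqref{eq:Mirsky},
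\begin{align}\label{eq:ridge}
\|X-A\|^2\geq\frac{\Gamma^2}{2}+2(\mu-x_{k+1})^2+\sum_{i\geq k+2}(\sigma_i(A)-x_i)^2\geq\frac{\Gamma^2}{2}+(R-d_k(X))^2.
\end{align}
The last step is the triangle inequality for the vectors $(\mu,\sigma_{k+2}(A),\dots,\sigma_m(A))$ and $(x_{k+1},\dots,x_m)$, whose norms are $R$ and $d_k(X)$. Since $\bar\omega^2<\Gamma^2/2$, we conclude that $X\notin\cU$.

\ref{l:U_proj}: We have $X\in\cU_L$ because $\|X-L\|=d_k(X)$, so we may assume that $X\neq L$. Let $X(x):=L+x(X-L)/d_k(X)$ and
\begin{align*}
\varphi(x):=\|X(x)-A\|^2-\bar\omega^2-(R-x)^2.
\end{align*}
The quadratic terms cancel, so $\varphi$ is affine. Since $X\in\cU$, we have $\varphi(d_k(X))\leq0$. At the point $\bar x:=d_k(X)\sigma_k(X)/\sigma_{k+1}(X)>d_k(X)$, the matrix $X(\bar x)$ has zero gap and $d_k(X(\bar x))=\bar x$. Thus \eqref{eq:ridge} gives $\varphi(\bar x)>0$. It follows that $\varphi$ is increasing, and so $\varphi(0)\leq0$. This says that $L\in\cU_L$.
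\end{proof}

For $k=1$, there is also a convex trapping region, suggested by the separated diagonal blocks in the $\tan2\theta$ theorem of Davis and Kahan \cite{DK}. Write matrices in bases of left and right singular vectors of $A$, and partition them into a scalar $X_{11}$, a row $X_{12}$, a column $X_{21}$, and a square block $X_{22}$. Consider the open convex cone
\begin{align*}
\cK:=\{X:\ X_{11}>\|X_{22}\|_{\op}\}.
\end{align*}

\begin{lemma}\label{l:K}
Suppose that $k=1$. Then $\cK$ contains every $B$ with $\|B-A\|\leq\omega$. Moreover, every $X\in\cK$ satisfies $\gap_1(X)>0$ and $P_1(X)\in\cK$.
\end{lemma}
\begin{proof}
For $B=A-W$ with $\|W\|\leq\omega$, we have
\begin{align*}
B_{11}-\|B_{22}\|_{\op}\geq\Gamma-|W_{11}|-\|W_{22}\|_{\op}\geq\Gamma-\sqrt2\omega>0.
\end{align*}
Now let $X\in\cK$ and $L\in P_1(X)$, and set $x:=L_{11}$ and $y:=\|L_{22}\|=\|L_{22}\|_{\op}$. We show that $x>y$.

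If $y=0$, then $L$ is supported on its first row or on its first column. Changing $L_{11}$ then keeps the rank at most one, and so $x=X_{11}>0$.

If $y>0$, put $E:=L_{22}/y$ and $\delta:=X_{11}-\langle X_{22},E\rangle>0$. We have $L_{21}L_{12}=xyE$. Therefore, replacing the diagonal blocks of $L$ by $x'$ and $y'E$, where $x'\neq0$ and $x'y'=xy$, gives a matrix of rank one. If $x<y$, the choice $(x',y')=(y,x)$ decreases the squared distance to $X$ by $2(y-x)\delta>0$. If $x=y$, then along the curve $(x',y')=(zy,y/z)$ the squared distance has derivative $-2y\delta\neq0$ at $z=1$. Both cases contradict $L\in P_1(X)$.

Hence $P_1(X)\subseteq\cK$. If $\sigma_1(X)=\sigma_2(X)$, then some leading left singular vector has first coordinate zero. This would give an $L\in P_1(X)$ with $L_{11}=0$, which is impossible.
\end{proof}

By Lemma~\ref{l:U}\ref{l:U_gap}, we can define two constants that depend only on the data of the problem:
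\begin{align*}
\bar r:=\max_{X\in\cU}\frac{\sigma_{k+1}(X)}{\sigma_k(X)}<1\quad\text{and}\quad\zeta:=\frac{(1-\bar r)(\bar\omega-\omega)}{8\rho_2\|A\|}>0.
\end{align*}

\begin{lemma}[Invariance]\label{l:inv}
If $k=1$, then all iterates $X_n$ and $Y_n$ lie in $\cK$. For arbitrary $k$, if $s|1-\tau|\leq\zeta$, then they all lie in $\cU$.
\end{lemma}
\begin{proof}
The first claim follows by induction from Lemma~\ref{l:K}, since the averages in \eqref{eq:averages} are convex combinations.

For the second, we show by induction that $X_n,Y_{n-1}\in\cU$ and $\|X_n-Y_{n-1}\|\leq2\zeta\|A\|$. This is true for $n=1$. Assume it for some $n$, and let $L:=P_k(X_n)$. Then $L_{n-1}=P_k(Y_{n-1})$, and
\begin{align*}
C_n=\eps B'+(1-\eps)L\quad\text{with}\quad B':=B_n+2\rho_2(L_{n-1}-L).
\end{align*}
Proposition~\ref{p:proj}\ref{p:proj_Lip} gives $\|B'-A\|\leq\omega+8\rho_2\zeta\|A\|/(1-\bar r)=\bar\omega$. By Lemma~\ref{l:U}, the convex set $\cU_L\subseteq\cU$ contains $B'$, $L$, and $X_n$. It therefore contains $C_n$, $Y_n$, and $X_{n+1}$. Finally, \eqref{eq:lag} and the diameter bound give $\|X_{n+1}-Y_n\|\leq2\zeta\|A\|$.
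\end{proof}

We are ready for the first main result.

\begin{theorem}[Convergence to the global minimizer]\label{t:global}
Suppose that Assumption~\ref{a:standing} holds and that either
\begin{enumerate}[label={\rm(\alph*)}]
\item $k=1$; or
\item $s|1-\tau|\leq\zeta$.
\end{enumerate}
Then the following statements are true:
\begin{enumerate}
\item\label{t:global_cvg} $F$ has a unique global minimizer $\bar X$, it is well separated, and $X_n\to\bar X$ and $Y_n\to\bar X$.
\item\label{t:global_linear} The sequences $\|Y_n-\bar X\|$ and $F(Y_n)-F(\bar X)$ converge to $0$ R-linearly.
\item\label{t:global_count} If $\eta=1+\gamma$ and $\delta>0$, then $F(Y_n)-F(\bar X)\leq\delta$ for every positive integer
\begin{align*}
n\geq\frac{16(F(A)-F(\bar X))}{\theta\gamma}\max\left\{\frac{\|A\|^2}{\delta^2},\frac{1}{(\Gamma-\sqrt2\omega)^2}\right\}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
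By Lemma~\ref{l:inv}, $\gap_k(Y_n)>0$ and $L_n=P_k(Y_n)$ for all $n$. Let $b:=(1-s)/(\theta\gamma)\geq0$. In view of \eqref{eq:averages}, $Y_{n+1}$ minimizes the $\frac{1}{\theta\gamma}$-strongly convex function
\begin{align}
Q_n(Y)&:=\frac12\|Y-A\|^2+g(Y)+\rho_2\|Y-L_n\|^2+\frac b2\|Y-X_{n+1}\|^2\notag\\
&=M_{Y_n}(Y)+\frac{1}{2\eps}\|Y-Y_n\|^2+\frac b2\|Y-X_{n+1}\|^2.\label{eq:Q}
\end{align}
Set $V_n:=F(Y_n)+\frac b2\|Y_n-X_n\|^2$. Then, for all $Y$,
\begin{align}\label{eq:three}
V_{n+1}\leq Q_n(Y_{n+1})\leq Q_n(Y)-\frac{1}{2\theta\gamma}\|Y-Y_{n+1}\|^2.
\end{align}

\ref{t:global_cvg}: By \eqref{eq:lag}, $Q_n(Y_n)\leq V_n$ for $n\geq1$. Taking $Y=Y_n$ in \eqref{eq:three} and using the coercivity of $F$, we see that $(Y_n)$ is bounded and $Y_{n+1}-Y_n\to0$. Since $|1-\tau|<1$ and
\begin{align*}
Y_{n+1}-X_{n+1}=(Y_{n+1}-Y_n)+(1-\tau)(Y_n-X_n),
\end{align*}
we also have $Y_n-X_n\to0$, and hence $C_n-Y_n\to0$.

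Let $\bar X$ be a cluster point of $(Y_n)$. Along a subsequence, $(Y_n,W_n,L_{n-1})\to(\bar X,W,L)$, where $W\in\partial g(\bar X)$ and $L\in P_k(\bar X)$. With $B:=A-W$, we get $\bar X=\eps B+(1-\eps)L$.

In case (a), $B$ lies in $\cK$ and $L$ lies in its closure, so $[\bar X,B]\subseteq\cK$. In case (b), $\bar X\in\cU$, so $[\bar X,B]\subseteq\cU_L\subseteq\cU$ by Lemma~\ref{l:U}. In both cases $\gap_k$ is positive on $[\bar X,B]$, and $B=B(\bar X)$. By Proposition~\ref{p:cert}, $\bar X$ is well separated and, for some $r<1$ and all $X$,
\begin{align}
F(X)&\geq F(\bar X)+g(X)-g(\bar X)-\langle W,X-\bar X\rangle+\frac{1-r}{2}\|X-\bar X\|^2\notag\\
&\geq F(\bar X)+\frac{1-r}{2}\|X-\bar X\|^2.\label{eq:QG}
\end{align}
Every cluster point is thus the unique global minimizer, which proves \ref{t:global_cvg}.

\ref{t:global_linear}: For large $n$, the matrix $Y_n$ is well separated, so $M_{Y_n}(\bar X)\leq F(\bar X)$. Let $\alpha\in(0,1)$ and $Y:=Y_n+\alpha(\bar X-Y_n)$. Convexity and \eqref{eq:lag} give
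\begin{align*}
M_{Y_n}(Y)&\leq(1-\alpha)F(Y_n)+\alpha F(\bar X),\\
\|Y-X_{n+1}\|^2&\leq|1-\tau|\,\|Y_n-X_n\|^2+\frac{\alpha^2}{1-|1-\tau|}\|Y_n-\bar X\|^2.
\end{align*}
We insert these bounds into \eqref{eq:Q} and \eqref{eq:three}, and we estimate $\|Y_n-\bar X\|^2$ by \eqref{eq:QG}. For a constant $K$ independent of $n$ and $\alpha$, this gives
\begin{align*}
V_{n+1}-F(\bar X)\leq(1-\alpha+K\alpha^2)(F(Y_n)-F(\bar X))+|1-\tau|\frac b2\|Y_n-X_n\|^2.
\end{align*}
For small $\alpha$, both factors $1-\alpha+K\alpha^2$ and $|1-\tau|$ are below one. Hence $V_n-F(\bar X)$ eventually decreases geometrically, and \ref{t:global_linear} follows from \eqref{eq:QG}.

\ref{t:global_count}: Here $X_{j+1}=Y_j$ for all $j\geq0$, and \eqref{eq:averages} shows that
\begin{align*}
r_j:=\frac{\|Y_{j+1}-Y_j\|}{\theta\gamma}=\|B_{j+1}-B(Y_j)\|.
\end{align*}
By \eqref{eq:three}, $F(Y_{j+1})\leq F(Y_j)-\theta\gamma r_j^2/2$. As $\bar\omega-\omega=(\Gamma-\sqrt2\omega)/\sqrt8$, the bound on $n$ provides $j<n$ with $r_j\leq\min\{\delta/(2\|A\|),\bar\omega-\omega\}$. Then $\|B(Y_j)-A\|\leq\bar\omega$, so $[Y_j,B(Y_j)]\subseteq\cU_{L_j}$ and $Y_j$ is well separated. Taking $Y=\bar X$ in \eqref{eq:three} and noting that $\frac1\eps+b=\frac{1}{\theta\gamma}$, we obtain
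\begin{align*}
F(Y_n)-F(\bar X)\leq F(Y_{j+1})-F(\bar X)\leq\frac{\|\bar X-Y_j\|^2-\|\bar X-Y_{j+1}\|^2}{2\theta\gamma}\leq2\|A\|r_j\leq\delta,
\end{align*}
where we used $\bar X,Y_j,Y_{j+1}\in\cU$.
\end{proof}

\begin{remark}[Choice of parameters]
The choice $\eta=1+\gamma$ with $\theta\gamma(1+2\rho_2)\leq1$ satisfies all parameter conditions of Theorem~\ref{t:global}, whatever $A$ and $k$ are. More generally, for any $\gamma>0$ and any $\eta\in(0,2+2\gamma)$, the conditions hold once $\theta$ is small enough. For $k=1$, only the explicit inequalities of Assumption~\ref{a:standing} are needed.
\end{remark}

The following consequence is the analogue for \eqref{eq:P} of the exactness of the convex relaxation in \cite{GRG}. It also covers the boundary case.

\begin{corollary}[Polynomial-time solvability]\label{c:poly}
If $\gap_k(A)\geq\sqrt2\rho_1m$, then the optimal value of \eqref{eq:P} is
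\begin{align}\label{eq:dual}
\min F=\frac12\|A\|^2-\min_{\max_{i,j}|W_{ij}|\leq\rho_1}\left(\frac\eps2\|A-W\|^2+\frac{1-\eps}{2}\tnorm{A-W}_{k,2}^2\right).
\end{align}
For rational data, this value can be computed within $\delta\in(0,1]$ in time polynomial in the input length and $\log(1/\delta)$.
\end{corollary}
\begin{proof}
Let $W$ be feasible in \eqref{eq:dual} and $B:=A-W$. From $\rho_1\|X\|_1\geq\langle W,X\rangle$ and \eqref{eq:square},
\begin{align*}
F(X)\geq\frac12\|A\|^2-\frac12\|B\|^2+\frac12\|X-B\|^2+\rho_2d_k(X)^2\geq\frac12\|A\|^2-\frac12\|B\|^2+\frac{1-\eps}{2}d_k(B)^2.
\end{align*}
If the gap inequality is strict, both steps are equalities for the pair $(\bar X,W)$ in the proof of Theorem~\ref{t:global}; see \eqref{eq:growth}. This gives \eqref{eq:dual}. The boundary case follows because both sides of \eqref{eq:dual} are continuous in $\rho_1$. The function minimized in \eqref{eq:dual} is convex, can be evaluated to any precision in polynomial time, and has an explicit Lipschitz bound near the box. The ellipsoid method \cite[Theorem~4.3.13]{GLS} minimizes such a function over a box within the stated time.
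\end{proof}

\section{NP-hardness below the threshold}
\label{sec:hard}

We return to $g=\rho_1\|\cdot\|_1$. Fix $c\in(0,\sqrt2)$, an integer $k\geq1$, and positive rationals $\rho_1,\rho_2$. Constants in $O(\cdot)$ depend only on these four numbers.

We reduce from the NP-hard problem of computing the size $\MC$ of a maximum cut in a simple graph \cite{GJS}. In this section, $n$ is the number of vertices, which we may assume to be large. After taking two disjoint copies of the graph, we may also assume that some maximum cut $\chi\in\{\pm1\}^n$ satisfies $\one^\top\chi=0$, where $\one$ is the all-ones vector.

The Laplacian $\Lambda$ of the graph satisfies $0\preceq\Lambda\preceq nI$ and $\chi^\top\Lambda\chi=4\MC$. Write $\osc(y):=\max_iy_i-\min_iy_i$. A convex function attains its maximum over a cube at a vertex, so $y^\top\Lambda y\leq\MC\osc(y)^2$. By the Cauchy--Schwarz inequality,
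\begin{align}\label{eq:osc}
y^\top\Lambda z\leq\MC\osc(y)\osc(z)\quad\text{for all }y,z\in\mathbb{R}^n.
\end{align}

\subsection{A rank-one problem with interval penalties}

Since $\sqrt2c<2$, we can fix an even integer $p\geq4$ and rationals $\beta_0\in(0,1/24]$ and $\xi$ such that
\begin{align*}
\sqrt2c<\xi<\frac{2\lambda}{1+8\beta},\quad\text{where}\quad\lambda:=1-\frac2p\quad\text{and}\quad\beta:=\frac{2\beta_0}{1+\beta_0^2}\leq\frac1{12}.
\end{align*}
Set
\begin{align*}
\nu:=\lambda-\frac{\xi(1+8\beta)}{2}\in(0,1),\quad\vartheta:=\frac{\nu}{16n^3},\quad t:=n^5,\quad\phi(x):=2-2\sqrt{1-x^2}.
\end{align*}
The number $\phi(\beta)=4\beta_0^2/(1+\beta_0^2)$ is a positive rational. Define the $2n\times2n$ matrices
\begin{align*}
H:=\begin{bmatrix}\one\one^\top&nI\\-\one\one^\top&nI\end{bmatrix},\quad
S:=\begin{bmatrix}\one\one^\top&0\\-\one\one^\top&0\end{bmatrix},\quad
T:=\begin{bmatrix}0&n\Lambda\\0&n\Lambda\end{bmatrix},\quad
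A_0:=H+\frac{\xi S+\vartheta T}{t}.
\end{align*}
The left and right halves of $A_0$ have orthogonal column spaces. The nonzero singular values of $A_0$ are therefore $\sqrt2n(1+\xi/t)$ and the eigenvalues of $\sqrt2n(I+\vartheta\Lambda/t)$. For large $n$, it follows that
\begin{align}\label{eq:gapA0}
\gap_1(A_0)\geq\frac{\sqrt2n(\xi-\vartheta n)}{t}.
\end{align}

For matrices of this size, we use the normalized inner product $(X,Y):=\langle X,Y\rangle/(2n^2)$ and its norm $|X|$. Every $L\in\cC_1$ satisfies $(L,H)\leq|L|$, $(L,S)\leq|L|$, and $(L,T)\leq n|L|$. Let $I_{ij}:=\{0\}$ for $j\leq n$ and $I_{ij}:=[1-\beta,1+\beta]$ for $j>n$, and define
\begin{align*}
\pen(L)&:=\frac{1}{2n^2}\sum_{i,j}\dist(L_{ij},I_{ij}),\\
\Phi(L)&:=\frac t2\left(|L|^2-2(L,H)+1\right)-\xi(L,S)-\vartheta(L,T)+\lambda\pen(L).
\end{align*}
Up to an explicit constant, $\Phi(L)$ equals $\frac t2|L-A_0|^2+\lambda\pen(L)$. The leading singular component of $A_0$ is its left half. The penalty is just strong enough to move the minimizer to the right half, where the graph is encoded.

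\begin{lemma}\label{l:small}
For large $n$, $\min_{\cC_1}\Phi=-\vartheta\phi(\beta)\MC/n$, and the minimum is attained at a matrix with entries in $[0,2]$.
\end{lemma}
\begin{proof}
Let $z:=\one+\beta_0\chi$ and
\begin{align*}
L:=\frac{1}{1+\beta_0^2}\begin{bmatrix}0&zz^\top\\0&zz^\top\end{bmatrix}.
\end{align*}
Since $\|z\|^2=n(1+\beta_0^2)$, we have $|L|=(L,H)=1$. Moreover, $(L,S)=\pen(L)=0$ and $(L,T)=\phi(\beta)\MC/n$. This matrix attains the stated value.

Now let $L\in\cC_1$ be arbitrary. If $|L|>1+\beta$, then $\Phi(L)\geq\frac t2(|L|-1)^2-3|L|\geq0$ as soon as $t\geq12/\beta^2$. We may thus assume that $|L|\leq1+\beta$. It suffices to prove that
\begin{align}
2(L,S)&\leq(1+8\beta)\pen(L),\label{eq:S}\\
(L,T)&\leq\phi(\beta)\MC/n+16n^3\pen(L),\label{eq:T}
\end{align}
because these give $\Phi(L)\geq\nu\pen(L)-\vartheta(L,T)\geq-\vartheta\phi(\beta)\MC/n$.

To prove \eqref{eq:S}, consider the $2\times2$ matrix
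\begin{align*}
\ell:=\frac{1}{2n^2}\begin{bmatrix}\one^\top&-\one^\top\\\one^\top&\one^\top\end{bmatrix}L\begin{bmatrix}\one&0\\0&\one\end{bmatrix}.
\end{align*}
It has rank at most one, $\|\ell\|\leq|L|$, and $\ell_{11}=(L,S)$. Hence $\ell_{11}\ell_{22}=\ell_{12}\ell_{21}$ and $|\ell_{11}|+|\ell_{22}|\leq1+\beta$. The contributions $\pen_1$ and $\pen_2$ of the left and right halves of $L$ to $\pen(L)$ satisfy
\begin{align*}
\pen_1\geq\max\{|\ell_{11}|,|\ell_{21}|\}\quad\text{and}\quad\pen_2\geq\max\{|1-\ell_{22}|,|\ell_{12}|\}-\beta.
\end{align*}
If $|\ell_{12}|<|\ell_{22}|/2$, then $2|\ell_{11}|\leq|\ell_{21}|\leq\pen(L)$. Otherwise $\pen_2\geq\frac13-\beta\geq\frac14$, and
\begin{align*}
\pen(L)\geq|\ell_{11}|+1-|\ell_{22}|-\beta\geq2|\ell_{11}|-2\beta\geq2|\ell_{11}|-8\beta\pen(L).
\end{align*}
So \eqref{eq:S} holds in both cases.

To prove \eqref{eq:T}, let $h:=2n^2\pen(L)$. If $h>1/4$, then $(L,T)\leq2n\leq8nh$, which suffices. If $h\leq1/4$, then all entries of the right half of $L$ lie within $\beta+h\leq1/3$ of $1$. This half can therefore be written as $uv^\top$ with positive vectors $u\in\mathbb{R}^{2n}$ and $v\in\mathbb{R}^n$. By the inequality of arithmetic and geometric means,
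\begin{align*}
\osc(u)\osc(v)\leq\left(\sqrt{u_{\max}v_{\max}}-\sqrt{u_{\min}v_{\min}}\right)^2\leq\phi(\beta+h)\leq\phi(\beta)+h,
\end{align*}
where we used $\phi'\leq1$ on $[0,1/3]$. Applying \eqref{eq:osc} to both halves of $u$ gives $(L,T)\leq(\phi(\beta)+h)\MC/n$. As $\MC\leq n^2$, \eqref{eq:T} follows.
\end{proof}

\subsection{From interval penalties to the original model}

We now turn the problem of Lemma~\ref{l:small} into an instance of \eqref{eq:P} with rank parameter $1$. For an $m\times m$ matrix $\hat A$, define
\begin{align*}
f_a(w):=\frac t2(w-a)^2+\Big|w+\frac{a}{2\rho_2}\Big|\quad\text{and}\quad\Psi(L):=\frac{1}{m^2}\sum_{i,j=1}^mf_{\hat A_{ij}}(L_{ij}).
\end{align*}

\begin{lemma}\label{l:eliminate}
For the data matrix $A:=\rho_1t\hat A$ and rank parameter $1$,
\begin{align*}
\frac{\min F}{(1-\eps)\rho_1^2tm^2}=\min_{\cC_1}\Psi+O(1/t).
\end{align*}
\end{lemma}
\begin{proof}
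By \eqref{eq:square},
\begin{align*}
\min F=\min_{L\in\cC_1}\left(\frac{1-\eps}{2}\|L-A\|^2+\min_X\Big(\rho_1\|X\|_1+\frac{1}{2\eps}\|X-\eps A-(1-\eps)L\|^2\Big)\right).
\end{align*}
The inner minimum differs from $\rho_1\|\eps A+(1-\eps)L\|_1$ by at most $\eps\rho_1^2m^2/2$. It remains to replace $L$ by $\rho_1tL$ and to use $\eps/(1-\eps)=1/(2\rho_2)$.
\end{proof}

The kink of $f_a$ is located at $-a/(2\rho_2)$. By mixing several values of $a$ with a prescribed mean, we can place kinks where we need them. Fix $(i,j)$ with $1\leq i,j\leq2n$, and choose rationals $o_z$, indexed by $z\in\mathbb{Z}_p:=\mathbb{Z}/p\mathbb{Z}$, as follows. Place $(p-2)/2$ of them at each endpoint of $I_{ij}$. Choose the remaining two, $o^-\leq-2$ and $o^+\geq2$, of size $O(n)$ so that the mean of all $p$ numbers is $-(A_0)_{ij}/(2\rho_2)$. The numbers $a_z^{ij}:=-2\rho_2o_z$ are then $O(n)$ and have mean $(A_0)_{ij}$. Since $|w-x|+|w-y|=2\dist(w,[x,y])+y-x$ for $x\leq y$, we obtain
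\begin{align*}
\bar f_{ij}(w):=\frac1p\sum_zf_{a_z^{ij}}(w)=\frac t2(w-(A_0)_{ij})^2+\lambda\dist(w,I_{ij})+\frac2p\dist(w,[o^-,o^+])+\kappa_{ij},
\end{align*}
with an explicit rational constant $\kappa_{ij}$. The third term is nonnegative and vanishes on $[-2,2]$. By Lemma~\ref{l:small}, the function $\bar\Psi(L):=\frac{1}{4n^2}\sum_{i,j}\bar f_{ij}(L_{ij})$ satisfies
\begin{align}\label{eq:Psibar}
\min_{\cC_1}\bar\Psi=\kappa-\frac{\nu\phi(\beta)}{32n^4}\MC,
\end{align}
where $\kappa$ is a rational number computable in polynomial time.

We arrange the values $a_z^{ij}$ in a pattern that no rank-one matrix can exploit. Hadamard blocks serve a similar purpose in \cite{GV}, and the estimate \eqref{eq:disc} below is a version of Lindsey's lemma; see \cite{CG}. Let
\begin{align*}
q:=\lceil28\log_2n\rceil,\quad N:=p^q,\quad m:=2nN,
\end{align*}
so that $m$ is polynomial in $n$. Index rows and columns by $\{1,\dots,2n\}\times\mathbb{Z}_p^q$, and set
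\begin{align*}
\hat A_{(i,x),(j,y)}:=a^{ij}_{x\cdot y},
\end{align*}
where the dot product is taken modulo $p$.

\begin{lemma}[Averaging]\label{l:average}
For this matrix $\hat A$ and for $A=\rho_1t\hat A$, the following statements are true:
\begin{enumerate}
\item\label{l:average_gap} $\gap_1(A)\geq\left(\xi/\sqrt2-O(n^{-2})\right)\rho_1m$.
\item\label{l:average_value} $\min_{\cC_1}\Psi=\min_{\cC_1}\bar\Psi+O(n^{-5})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J$ be the $N\times N$ all-ones matrix, and write the indicator matrix of $\{(x,y):x\cdot y=z\}$ as $J/p+D_z$. Then
\begin{align*}
(D_z)_{xy}=\frac1p\sum_{l=1}^{p-1}e^{2\pi\mathrm{i}l(x\cdot y-z)/p}.
\end{align*}
Up to a scalar of modulus one, the $l$th summand is the $q$th Kronecker power of the $p\times p$ matrix $G_l:=(e^{2\pi\mathrm{i}lxy/p})_{x,y\in\mathbb{Z}_p}$. The matrix $G_lG_l^*$ is entrywise nonnegative with row sums $p\gcd(l,p)\leq p^2/2$. Consequently,
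\begin{align}\label{eq:disc}
\|D_z\|_{\op}\leq2^{-q/2}N\leq n^{-14}N.
\end{align}

\ref{l:average_gap}: The $(i,j)$ block of $\hat A-A_0\otimes J$ is $\sum_za_z^{ij}D_z$. By \eqref{eq:disc}, $\|\hat A-A_0\otimes J\|_{\op}=O(n^{-13}m)$. Each singular value changes by at most this amount. Since $\gap_1(A_0\otimes J)=N\gap_1(A_0)$, the claim follows from \eqref{eq:gapA0}.

\ref{l:average_value}: Let $L$ minimize $\Psi$ over $\cC_1$. From $\Psi(L)\leq\Psi(0)=O(tn^2)$, we get $\|L\|=O(nm)=O(n^2N)$. Let $L^{ij}$ be the $N\times N$ blocks of $L$, and let $w_{ij}=O(n^2)$ be the mean of the entries of $L^{ij}$. The matrix $(w_{ij})$ has rank at most one.

Fix $(i,j)$, and abbreviate $w:=w_{ij}$ and $f_z:=f_{a_z^{ij}}$. Choose $f_z'\in\partial f_z(w)$ and set
\begin{align*}
E_z:=f_z(w)J+f_z'(L^{ij}-wJ).
\end{align*}
By convexity, and because the entries of $L^{ij}-wJ$ sum to zero,
\begin{align}\label{eq:Jensen}
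\sum_{x,y}f_{x\cdot y}(L^{ij}_{xy})\geq\sum_z\langle J/p+D_z,E_z\rangle=N^2\bar f_{ij}(w)+\sum_z\langle D_z,E_z\rangle.
\end{align}
Each $E_z$ has rank at most two, and $\|E_z\|=O(tn^4N)$ since $f_z(w)=O(tn^4)$ and $f_z'=O(tn^2)$. Hence
\begin{align*}
|\langle D_z,E_z\rangle|\leq\sqrt2\|D_z\|_{\op}\|E_z\|=O(n^{-5}N^2).
\end{align*}
Summing over $(i,j)$ and dividing by $m^2$ gives $\min_{\cC_1}\Psi\geq\min_{\cC_1}\bar\Psi-O(n^{-5})$.

For the reverse inequality, let $L_0$ be the minimizer from Lemma~\ref{l:small}, which also minimizes $\bar\Psi$ over $\cC_1$. The same computation applies to $L=L_0\otimes J$, and \eqref{eq:Jensen} is then an equality.
\end{proof}

This brings us to the second main result.

\begin{theorem}[NP-hardness]\label{t:hard}
Let $c\in(0,\sqrt2)$, let $k\geq1$, and let $\rho_1,\rho_2$ be positive rationals, all fixed. Then it is NP-hard to compute the optimal value of \eqref{eq:P} within an additive error of $1$ for rational $m\times m$ matrices $A$ satisfying
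\begin{align*}
\sigma_k(A)-\sigma_{k+1}(A)\geq c\rho_1m.
\end{align*}
This remains true when the entries of $A$ are bounded by a polynomial in $m$.
\end{theorem}
\begin{proof}
\emph{Case 1:} $k=1$. The matrix $A=\rho_1t\hat A$ is constructed in polynomial time and has entries of size $O(n^6)$. Since $\xi/\sqrt2>c$, it satisfies the gap condition for large $n$ by Lemma~\ref{l:average}\ref{l:average_gap}. Combining Lemma~\ref{l:eliminate}, Lemma~\ref{l:average}\ref{l:average_value}, and \eqref{eq:Psibar}, we obtain
\begin{align*}
\frac{\min F}{(1-\eps)\rho_1^2tm^2}=\kappa-\frac{\nu\phi(\beta)}{32n^4}\MC+O(n^{-5}).
\end{align*}
An estimate of $\min F$ with error $O(1)$ therefore determines $\MC$ with error $O(1/n)$, and rounding recovers $\MC$.

\emph{Case 2:} $k\geq2$. Keep $A$ and $F$ from Case 1. Let $M:=1+\lceil\|A\|\rceil$, $K:=M^4$, and $A':=\diag(KI_{k-1},A)$. Then $\gap_k(A')=\gap_1(A)\geq c\rho_1(m+k-1)$ for large $n$. Let $F'$ be the objective of \eqref{eq:P} for $A'$ and rank parameter $k$, and set $\kappa':=(k-1)(\rho_1K-\rho_1^2/2)$. Testing $F'$ on the matrices $\diag((K-\rho_1)I,X)$ shows that
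\begin{align}\label{eq:pad}
\min F'\leq\kappa'+\min F\leq\kappa'+M^2/2.
\end{align}
Conversely, let $X'$ minimize $F'$, let $L'\in P_k(X')$, and partition both like $A'$. For large $n$ we have $K>\rho_1$, and the strong convexity of $\frac12\|\cdot-KI\|^2+\rho_1\|\cdot\|_1$ gives
\begin{align}
F'(X')&\geq\kappa'+\frac12\|X_{11}'-(K-\rho_1)I\|^2+\frac12\|X_{12}'\|^2+\frac12\|X_{21}'\|^2\notag\\
&\quad+\frac12\|X_{22}'-A\|^2+\rho_1\|X_{22}'\|_1+\rho_2\|X'-L'\|^2.\label{eq:pad2}
\end{align}
In view of \eqref{eq:pad}, the norms of $X'-L'$, $L_{11}'-KI$, $L_{12}'$, and $L_{21}'$ are all $O(M)$. Hence $L_{11}'$ is invertible. The Schur complement $L_{22}'-L_{21}'(L_{11}')^{-1}L_{12}'$ has rank at most one and lies within $O(M^{-2})$ of $L_{22}'$. Thus
\begin{align*}
d_1(X_{22}')^2\leq\|X'-L'\|^2+O(1/M),
\end{align*}
and \eqref{eq:pad2} yields $\min F'\geq\kappa'+\min F-O(1/M)$. An estimate of $\min F'$ within $1$ therefore gives $\min F$ with error $O(1)$, and Case 1 applies.
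\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under the promise $\sigma_k(A)-\sigma_{k+1}(A)\geq c\rho_1m$, the optimal value of \eqref{eq:P} is computable in polynomial time when $c\geq\sqrt2$ and is NP-hard to compute when $c<\sqrt2$. For $c>\sqrt2$, the DRFDR of \cite{DPT} started at the data matrix converges to the global minimizer. With $\eta=1+\gamma$ and a fixed admissible stepsize, it reaches additive accuracy $1$ in polynomially many iterations on polynomially bounded data. Unless $\mathrm{P}=\mathrm{NP}$, no efficient algorithm has such a guarantee for any constant below $\sqrt2$.

Two points remain open. For $k\geq2$, we do not know whether condition (b) of Theorem~\ref{t:global} can be removed. Also, our reduction uses the finiteness of $\rho_2$, so it does not locate the threshold when the DC penalty is replaced by a hard rank constraint.

\end{document}
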